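\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\indic}[1]{\mathbb{I}_{\{#1\}}}

\title{An Elementary Proof of Consistency\\
for Functional Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curves can be classified by projecting them on the first elements of a Hilbert
basis and training a Support Vector Machine (SVM) on the projections. Rossi and
Villa showed that this is consistent when the dimension, the kernel and the
regularization parameter are selected by penalized validation. We give a short,
self-contained proof of their theorem. Its only probability inequality is
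Hoeffding's, and it uses no earlier result on the consistency of SVMs, on
uniform deviations or on projected Bayes errors. The argument removes the
hypothesis on covering numbers and gives almost sure convergence. It also covers
all the penalties allowed in the original statement, whereas the original proof
needs a stronger summability condition.

\medskip\noindent
\emph{Key words:} Functional Data Analysis, Support Vector Machine,
Classification, Consistency
\end{abstract}

\section{Introduction}

Spectra, speech recordings and many other observations are best described as
elements of a function space. A common way to classify them is to keep finitely
many coordinates on a basis and to let the data decide how many. Biau, Bunea and
Wegkamp \cite{BBW} proved the consistency of this approach for nearest neighbor
rules. Rossi and Villa \cite[Theorem~1]{RV} extended it to Support Vector
Machines (SVMs), whose regularization parameter ranges over a whole interval.

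The proof in \cite{RV} rests on three substantial results: the
Vapnik--Chervonenkis inequality \cite[Theorem~12.6]{DGL}, the convergence of the
Bayes errors of the projected problems \cite[Lemma~5]{BBW}, and Steinwart's
theorem on the consistency of SVMs in finite dimension \cite[Theorem~2]{St02}.
The last of these has since been given other proofs, based on the hinge loss
\cite{Zhang,CWYZ,St05,WZ}. Later work on functional data still takes finite
dimensional consistency as an input, and refers to the arguments of
\cite{BBW,RV} for the validation step (see \cite[Section~5]{RV11}). We know of no
other proof of the complete theorem.

In this paper, we prove the theorem without any of these three results. The main
saving comes from the fact that validation does not need a consistent candidate.
It needs only, for each $\epsilon>0$, a candidate that ends up within $\epsilon$
of the Bayes error. The dimension and the weight of the regularizer can therefore
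stay \emph{fixed} as the sample grows. The clipped SVM outputs then lie in one
compact set of functions, and the ordinary law of large numbers is enough.

Section~\ref{sec:svm} recalls the SVM on projected data.
Section~\ref{sec:cons} describes the learning algorithm, states the theorem and
compares the argument with earlier ones. The complete proof is in
Appendix~\ref{app}.

\section{Support Vector Machines for functional data}\label{sec:svm}

\subsection{Functional data and projections}

Let $\mathcal X$ be a separable Hilbert space with a Hilbert basis
$\{\Psi_j\}_{j\ge1}$. We write $x^{(d)}$ for the orthogonal projection of $x$ on
the span $V_d$ of $\Psi_1,\dots,\Psi_d$. The data
$(x_1,y_1),(x_2,y_2),\dots$ are independent copies of a pair $(X,Y)$ with values
in $\mathcal X\times\{-1,1\}$. When $X$ is bounded, $X^{(d)}$ takes its values in
a compact set $B_d\subset V_d$, for instance a closed ball.

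\subsection{Kernels}

A kernel on $V_d$ is a measurable function of the form
$K(z,z')=\langle\phi(z),\phi(z')\rangle$, where the feature map $\phi$ takes its
values in a Hilbert space $\mathcal H$. Following \cite{St01}, $K$ is
\emph{universal} (on $B_d$) if it is continuous and the functions
$\langle w,\phi(\cdot)\rangle$, $w\in\mathcal H$, are uniformly dense in the
continuous functions on $B_d$. The feature map is then continuous, since
$\|\phi(z)-\phi(z')\|^2=K(z,z)-2K(z,z')+K(z',z')$. Gaussian kernels are
universal.

\subsection{Soft margin SVM}

Given $l$ examples and parameters $a=(d,K,C)$ with $C\ge0$, the SVM selects a
solution $(w_a,b_a)$ of
\begin{equation}\label{eq:svm}
\min_{w\in\mathcal H,\ b\in\R}\ \|w\|^2
+C\sum_{i=1}^l\max\Bigl(0,\,1-y_i\bigl(\langle w,\phi(x_i^{(d)})\rangle+b\bigr)\Bigr).
\end{equation}
It classifies by $f_a(x)=\sign(\langle w_a,\phi(x^{(d)})\rangle+b_a)$. We set
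$\sign(0)=-1$; the opposite convention works equally well. Projecting $w$
orthogonally on the span of the $\phi(x_i^{(d)})$ leaves the sum in
\eqref{eq:svm} unchanged, so the minimizer $w_a$ lies in that span. Hence
\begin{equation}\label{eq:span}
f_a(x)=\sign\Bigl(b_a+\sum_{i=1}^l\beta_iK(x_i^{(d)},x^{(d)})\Bigr)
\quad\text{for some }\beta\in\R^l.
\end{equation}

\section{Consistency of the functional SVM}\label{sec:cons}

\subsection{Introduction}

The error of a classifier $f$ is $Lf=\Prob(f(X)\ne Y)$. If $f$ depends on the
data, this probability is conditional on the data. Let $\eta(x)=\E(Y\mid X=x)$.
The Bayes classifier is $f^*=\sign\eta$, and its error is $L^*=Lf^*$. Since
$Lf=\frac12(1-\E[\eta(X)f(X)])$, every classifier satisfies
\begin{equation}\label{eq:excess}
Lf-L^*=\E\bigl[\,|\eta(X)|\,\indic{f(X)\ne f^*(X)}\bigr]\ge0.
\end{equation}

\subsection{The learning algorithm}\label{sec:algo}

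The algorithm is that of \cite[Section~5.2]{RV}. For each $d$, one fixes a set of
kernels $\mathcal J_d$, a bound $\mathcal C_d$ and a penalty $\lambda_d\ge0$. The
candidate parameters form the set
\[
\mathcal A=\bigcup_{d\ge1}\{d\}\times\mathcal J_d\times[0,\mathcal C_d].
\]
Out of $N$ examples, the first $l=l_N$ are the training set, on which all the
$f_a$ are computed. The other $m=N-l_N$ are the validation set, and
$\widehat Lf$ denotes the proportion of them that $f$ misclassifies. The output
is $f_N=f_{a^*}$, where
\begin{equation}\label{eq:select}
a^*=(d^*,K^*,C^*)\in\operatorname*{arg\,min}_{a=(d,K,C)\in\mathcal A}
\ \widehat Lf_a+\frac{\lambda_d}{\sqrt m}.
\end{equation}
Under the hypotheses below this minimum is attained, because
$\lambda_d\to+\infty$ and $\widehat L$ takes finitely many values. Ties in
\eqref{eq:svm} and \eqref{eq:select} may be broken in any measurable way.

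\subsection{Consistency}

\begin{theorem}\label{thm}
Let $X$ take its values in a bounded subset of $\mathcal X$. Assume that, for
every $d\ge1$, the set $\mathcal J_d$ is finite and contains a universal kernel
$K_d$, and that $\mathcal C_d>0$. Assume also that
\[
\Delta:=\sum_{d\ge1}|\mathcal J_d|\,e^{-2\lambda_d^2}<+\infty,
\]
and that, as $N\to+\infty$,
\[
l_N\to+\infty,\qquad N-l_N\to+\infty,\qquad
\frac{l_N\log(N-l_N)}{N-l_N}\to0.
\]
Then $Lf_N\to L^*$ almost surely. In particular, $\E(Lf_N)\to L^*$.
\end{theorem}

The proof, given in Appendix~\ref{app}, has two parts. Its individual devices are
known; what is new is the short route that they give to this theorem.

The first part is an oracle inequality for the validation step. The penalized
union bound comes from \cite{BBW}, and the idea of exploiting the $l+1$
parameters in \eqref{eq:span} comes from \cite{RV}. We draw the validation set
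from an $m\times m$ table, one example per row, so that Hoeffding's inequality
applies directly. Devroye \cite{Dev} used an enlarged sample of size $m^2$ to
obtain the exponent $2$ in the Vapnik--Chervonenkis inequality. The arrangement
in rows appears in Catoni \cite{Cat}, and in \cite{SZ,HNKRD}.

The second part exhibits one good candidate. It uses the clipping of the SVM
output, as in Chen, Wu, Ying and Zhou \cite{CWYZ}, and Zhang's comparison between
the hinge loss and the classification error \cite{Zhang}, which takes one line to
prove in the form needed. The earlier analyses let the regularization vanish.
They must then balance it against a quantitative bound on the sampling error, and
bounding the offset $b$ is a further difficulty (see \cite{CWYZ,WZ}). Here no
such bound is needed, $b$ ranges over all of $\R$, and $f^*$ is approximated
directly, with no reference to projected Bayes errors.

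\begin{remark}
Theorem~\ref{thm} contains Theorem~1 of \cite{RV}, which assumes in addition that
$\mathcal C_d>1$ and that the covering numbers of $K_d$, that is, those of
$\phi(B_d)$, grow polynomially. Two conventions deserve a word. First, other
normalizations of \eqref{eq:svm}, such as that of the dual problem in \cite{RV},
multiply $C$ by a constant. This is harmless, as $\mathcal C_d>0$ is arbitrary.
Second, \cite{RV} recalls universality without mentioning the continuity of
$K_d$. Continuity follows anyway from the hypotheses made there: $\phi$ is weakly
continuous and $\phi(B_d)$ is totally bounded, so $\phi$ is continuous.
\end{remark}

\begin{remark}
The appendix of \cite{RV} (arXiv version) uses the finiteness of
$\sum_d|\mathcal J_d|e^{-\lambda_d^2/32}$. This does not follow from
$\Delta<+\infty$, as the example $|\mathcal J_d|=1$, $\lambda_d=\sqrt{\log d}$
shows. The proof below uses only the stated hypothesis.
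\end{remark}

\section{Conclusion}

We have derived the consistency of the functional SVM from a count of sign
patterns, Hoeffding's inequality and a compactness argument. Each half of the
proof uses a single property of the SVM. The validation step uses the form
\eqref{eq:span} of the classifiers. The existence of a good candidate uses the
fact that the solution of \eqref{eq:svm} does at least as well as two fixed
competitors.

\appendix
\section{Proofs}\label{app}

We use the strong law of large numbers, the Borel--Cantelli lemma, the
Arzel\`a--Ascoli theorem, and the density of bounded continuous functions in
$L^1$ of a Borel probability measure on a metric space. We also use Hoeffding's
inequality \cite{Hoe}: if $W$ is the average of $n$ independent random variables
with values in $[0,1]$ and $t\ge0$, then $\Prob(W>\E W+t)$ and
$\Prob(W<\E W-t)$ are both at most $e^{-2nt^2}$.

\subsection{An oracle inequality}

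\begin{lemma}\label{lem:oracle}
Fix $N$, $\epsilon>0$ and $a=(d,K,C)\in\mathcal A$. Let
$\delta_N=\bigl(2+\Delta(m^2+1)^{l+1}\bigr)e^{-2m\epsilon^2}$. With probability
at least $1-\delta_N$,
\begin{equation}\label{eq:oracle}
Lf_N\le Lf_a+\frac{\lambda_d}{\sqrt m}+\frac1m+3\epsilon.
\end{equation}
\end{lemma}

\begin{proof}
We first recall a classical count (see \cite{Cover}): \emph{the signs of $n$
affine functions $h_1,\dots,h_n$ on a $p$-dimensional affine space form at most
$(n+1)^p$ patterns.} This is clear if $n=0$ or $p=0$. Otherwise, use induction on
$n$. Each pattern of $h_1,\dots,h_{n-1}$ occurs on a convex set. If it extends in
two ways, then $h_n$ is not constant and vanishes somewhere on this set, so the
pattern also occurs on the hyperplane $\{h_n=0\}$. The total is therefore at most
$n^p+n^{p-1}\le(n+1)^p$.

The lemma depends only on the law of the sample, so we may generate the
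validation set as follows. Independently of the training set $T$, fill an
$m\times m$ table with independent copies of $(X,Y)$. Then pick one entry
uniformly in each row, independently of everything else. The $m$ picked entries
are independent copies of $(X,Y)$, independent of $T$, and we take them as the
validation set. Let $\widetilde Lf$ be the proportion of the whole table that $f$
misclassifies. We apply Hoeffding's inequality three times.

\begin{enumerate}
\item \emph{Condition on $T$, on the picked positions and on the picked entries.}
Then $f_N$ is fixed, and the other $m^2-m$ entries are still independent copies
of $(X,Y)$. Thus $\widetilde Lf_N$ is an average of $m^2$ independent variables
($m$ of them constant), with mean at least $(1-\frac1m)Lf_N$. Except with
probability $e^{-2m^2\epsilon^2}\le e^{-2m\epsilon^2}$,
\[
Lf_N\le\widetilde Lf_N+\frac1m+\epsilon.
\]

\item \emph{Condition on $T$ and on the table.} For a fixed $f$, $\widehat Lf$ is
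now an average of $m$ independent variables, with mean $\widetilde Lf$. Both
quantities depend only on the labels that $f$ assigns to the $m^2$ inputs of the
table. For given $d'$ and $K'$, the classifiers $f_{(d',K',C')}$ produce at most
$(m^2+1)^{l+1}$ such labelings as $C'$ varies, by \eqref{eq:span} and the count
above applied to $(b,\beta)\in\R^{l+1}$. Take the union bound over $d'$, $K'$ and
these labelings. Except with probability
\[
\sum_{d'\ge1}|\mathcal J_{d'}|\,(m^2+1)^{l+1}
e^{-2(\lambda_{d'}+\epsilon\sqrt m)^2}
\le\Delta(m^2+1)^{l+1}e^{-2m\epsilon^2},
\]
every $a'=(d',K',C')\in\mathcal A$ satisfies
$\widetilde Lf_{a'}\le\widehat Lf_{a'}+\lambda_{d'}/\sqrt m+\epsilon$. Applying
this to $a^*$ and using \eqref{eq:select}, we get
\[
\widetilde Lf_N\le\widehat Lf_N+\frac{\lambda_{d^*}}{\sqrt m}+\epsilon
\le\widehat Lf_a+\frac{\lambda_d}{\sqrt m}+\epsilon.
\]

\item \emph{Condition on $T$ only.} Then $f_a$ is fixed, so
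$\widehat Lf_a\le Lf_a+\epsilon$ except with probability $e^{-2m\epsilon^2}$.
\end{enumerate}
Chaining the three inequalities gives \eqref{eq:oracle}.
\end{proof}

\subsection{One good candidate}

\begin{lemma}\label{lem:good}
For every $\epsilon>0$ there are $d\ge1$ and $\rho>0$ such that the SVM trained
on the first $l$ examples with parameters $a_l=(d,K_d,1/(\rho l))$ satisfies
\[
\limsup_{l\to+\infty}Lf_{a_l}\le L^*+2\epsilon\quad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
We proceed in four steps.
\begin{enumerate}
\item \emph{Choice of $d$ and $\rho$.} Take a bounded continuous function $\psi$
on $\mathcal X$ with $\E|\psi(X)-f^*(X)|<\epsilon$. Since $X^{(d)}\to X$,
dominated convergence gives a $d$ with $\E|\psi(X^{(d)})-f^*(X)|<\epsilon$. Let
$\phi$ be the feature map of $K_d$. By universality, $\psi$ can be approximated
uniformly on $B_d$, so there is $v\in\mathcal H$ such that
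$g(x)=\langle v,\phi(x^{(d)})\rangle$ satisfies
\[
\E|g(X)-f^*(X)|<\epsilon.
\]
Choose $\rho>0$ with $\rho\|v\|^2\le\epsilon$.

\item \emph{Comparison with two competitors.} Let $(w_l,b_l)$ be the solution of
\eqref{eq:svm} for $a_l$. It minimizes
\[
\rho\|w\|^2+\frac1l\sum_{i=1}^l
\max\Bigl(0,\,1-y_i\bigl(\langle w,\phi(x_i^{(d)})\rangle+b\bigr)\Bigr).
\]
Comparison with $(0,0)$ gives $\rho\|w_l\|^2\le1$. Let
$\tau(t)=\max(-1,\min(1,t))$, and define the clipped output
$u_l=\tau(\langle w_l,\phi(\cdot)\rangle+b_l)$. For $y,s\in\{-1,1\}$ and
$t\in\R$,
\[
1-y\tau(t)\le\max(0,1-yt)\le1-ys+|t-s|.
\]
Now compare $(w_l,b_l)$ with $(v,0)$. Use the left inequality for the former, and
the right inequality with $s=f^*(x_i)$ for the latter. This gives
\begin{equation}\label{eq:emp}
\frac1l\sum_{i=1}^ly_i\bigl(f^*(x_i)-u_l(x_i^{(d)})\bigr)
\le\epsilon+\frac1l\sum_{i=1}^l|g(x_i)-f^*(x_i)|.
\end{equation}

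\item \emph{Passage to the limit.} Every $u_l$ belongs to the fixed set of
functions on $B_d$
\[
U=\bigl\{\tau(\langle w,\phi(\cdot)\rangle+b):\ \rho\|w\|^2\le1,\ b\in\R\bigr\}.
\]
Each $u\in U$ satisfies $|u|\le1$ and
$|u(z)-u(z')|\le\rho^{-1/2}\|\phi(z)-\phi(z')\|$, whatever the value of $b$. By
the Arzel\`a--Ascoli theorem, $U$ has a finite $1/k$-net in the uniform norm for
every integer $k\ge1$. The strong law of large numbers, applied to the countably
many elements of these nets, shows that almost surely
\[
\sup_{u\in U}\Bigl|\frac1l\sum_{i=1}^ly_iu(x_i^{(d)})-\E[Yu(X^{(d)})]\Bigr|
\longrightarrow0.
\]
The strong law also applies to the averages of $y_if^*(x_i)$ and of
$|g(x_i)-f^*(x_i)|$. Hence \eqref{eq:emp} gives, almost surely,
\begin{equation}\label{eq:pop}
\limsup_{l\to+\infty}\E\bigl[Y\bigl(f^*(X)-u_l(X^{(d)})\bigr)\bigr]\le2\epsilon.
\end{equation}
Here and in the next step, the expectation is over $(X,Y)$ only.

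\item \emph{Back to the classification error.} We have
$f_{a_l}(X)=\sign u_l(X^{(d)})$. The quantity $1-f^*(X)u_l(X^{(d)})$ is
nonnegative, and it is at least $1$ when $f_{a_l}(X)\ne f^*(X)$. By
\eqref{eq:excess} and the identity $\eta=|\eta|f^*$,
\[
Lf_{a_l}-L^*\le\E\bigl[\,|\eta(X)|\bigl(1-f^*(X)u_l(X^{(d)})\bigr)\bigr]
=\E\bigl[Y\bigl(f^*(X)-u_l(X^{(d)})\bigr)\bigr].
\]
Together with \eqref{eq:pop}, this proves the lemma.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

Fix $\epsilon>0$, and take $d$ and $\rho$ from Lemma~\ref{lem:good}. For $N$
large, $1/(\rho l_N)\le\mathcal C_d$, so $a_{l_N}\in\mathcal A$. The hypotheses
on $l_N$ give $(l+1)\log(m^2+1)=o(m)$, and $m\ge N/2$ for $N$ large. Thus
$\delta_N\le e^{-N\epsilon^2/2}$ for $N$ large, and $\sum_N\delta_N<+\infty$. By
Lemma~\ref{lem:oracle} and the Borel--Cantelli lemma, almost surely
\eqref{eq:oracle} holds with $a=a_{l_N}$ for all large $N$. Since $d$ is fixed
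and $m\to+\infty$, Lemma~\ref{lem:good} yields
\[
\limsup_{N\to+\infty}Lf_N\le L^*+5\epsilon\quad\text{almost surely.}
\]
Let $\epsilon$ tend to $0$ along a sequence. As $Lf_N\ge L^*$, we obtain
$Lf_N\to L^*$ almost surely. Bounded convergence then gives $\E(Lf_N)\to L^*$.
\qed

\end{document}
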